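# CALIBRATING OPTIMIZATION GEOMETRY: ANCHOR COMPLEXITY UNDER BLOCK-STRUCTURED GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A local quadratic model misjudges a preconditioned step by a higher-order residual. We ask how many measurements are needed to predict this residual across a family of preconditioners. We assume a globally Lipschitz Hessian and block-diagonal preconditioners with Kronecker factors of size at most $k$. The gradient has a known law: Gaussian noise of the same block form, plus an independent component of relative size $\beta\le1$. The goal is root-mean-square error $\varepsilon$, relative to the cubic Taylor scale, over an arbitrary distribution of targets.

For fixed $k,\beta,\varepsilon$, the worst-case number of measurements is bounded independently of the dimension $d$ when $\varepsilon\ge2\beta^2$. It is linear in $d$ when $\beta^3\le\varepsilon\le c\beta^2$ and exponential in $d$ when $\varepsilon\le c\beta^3$, where $c$ is an absolute constant. In the first regime, for small $\varepsilon$ and $d\ge k/\varepsilon^2$, its logarithm has order $k/\varepsilon^2$, up to a factor $\log(1/\varepsilon)$ that disappears for diagonal blocks or uniformly well-conditioned factors. The lower bounds allow arbitrary adaptive, randomized linear measurements. The cubic transport inequality behind residual copying cannot give a dimension-free guarantee: the remainders that satisfy it require exponentially many measurements even for $k=1$ and $\beta=0$.

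## 1 INTRODUCTION

Diagonal methods and block-Shampoo offer large families of preconditioners at a single training state (Kingma & Ba, 2015; Gupta et al., 2018). A quadratic model predicts the gain of each one, and a finite step misses that prediction by a residual. Anonymous (2027) bounds the difference between two residuals by a Wasserstein distance in a cubic metric $d_3$, and shows that the bound is exact for two deterministic steps. That paper also tests a repair: measure the residual at a few *anchors* and copy it to nearby targets. The repair did not meet its preregistered criterion.

We ask how well any such repair can do. How many anchors does the best rule need, and does the transport inequality give the right answer?

Transport suggests covering the family by small balls, which takes exponentially many anchors. When noise dominates the gradient and shares the block structure of the preconditioners, this is far too pessimistic. A function with a Lipschitz Hessian can hardly distinguish Gaussian noise from a sparse vector with the same covariance. The sparse laws can be chosen to have bounded densities with respect to one reference measure, even when the Gaussian laws are almost mutually singular. Residual prediction then becomes linear regression with a dimension-free norm bound.

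We prove four things in the model of Section 2:

- **Dimension-free correction.** For $\varepsilon\ge2\beta^2$, regression on random anchors, with one stochastic step per anchor, needs a number of anchors independent of $d$.
- **The cost of a block.** In that regime, for small $\varepsilon$, large $d$ and well-conditioned Kronecker factors, the optimal count is $\exp(\Theta(k/\varepsilon^2))$. For diagonal geometries it is $\exp(\Theta(1/\varepsilon^2))$ with no conditioning assumption.
- **Two thresholds.** The worst-case count becomes linear in $d$ at accuracy of order $\beta^2$, and exponential at accuracy of order $\beta^3$.
- **A limit of transport.** Any guarantee valid for all remainders obeying the $d_3$ inequality needs $e^{\Omega(d)}$ measurements at constant accuracy, already for diagonal geometries and centered isotropic noise.

These are worst-case statements about information. They make no claim about running time or about particular networks.

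## 2 ANCHOR COMPLEXITY

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

At a state $w$, write
$$F(w+s)=F(w)+h^\top s+\tfrac12s^\top Hs+\rho(s).$$
Let $\mathcal R$ be the class of $C^2$ functions $\rho$ on $\mathbb R^d$ whose value, gradient and Hessian vanish at $0$ and whose Hessian is 1-Lipschitz in operator norm. Its members satisfy
$$\|\nabla^2\rho(x)\|_{\rm op}\le\|x\|,\qquad \|\nabla\rho(x)\|\le\tfrac12\|x\|^2,\qquad|\rho(x)|\le\tfrac16\|x\|^3, \tag{1}$$
and hence
$$|\rho(x)-\rho(y)|\le\tfrac12\max\{\|x\|,\|y\|\}^2\,\|x-y\|. \tag{2}$$

### 2.1 GEOMETRIES, GRADIENTS, AND MEASUREMENTS

Fix $k\ge1$, $\kappa\in[2,\infty]$ and $\beta\in[0,1]$. A *layout* is a decomposition $\mathbb R^d=\bigoplus_j\mathbb R^{a_j}\otimes\mathbb R^{b_j}$ with $a_j,b_j\le k$. A matrix is *structured* if it has the form
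$$\bigoplus_j t_j\,A_j\otimes B_j,\qquad t_j\ge0,\quad A_j,B_j\succ0,$$
where every factor has condition number at most $\kappa$. The scales $t_j$ are unrestricted. For $k=1$ these are all nonnegative diagonal matrices, so we may take $\kappa=2$.

A *geometry* is a structured $P$ with $0\prec P\preceq I$; the step size is absorbed into $P$. The stochastic gradient is
$$g=z+\xi,\qquad \xi\sim N(0,\Omega),\qquad \Omega\text{ structured},\quad\operatorname{tr}\Omega\le1,\qquad (\mathbb E\|z\|^6)^{1/6}\le\beta, \tag{3}$$
with $z$ independent of $\xi$. Thus $z$ carries the mean $h$ and any unstructured noise. The basic case is $z=h$, where $\beta^2$ plays the role of $\|h\|^2/\operatorname{tr}\Omega$. This is the batch size divided by the simple noise scale of McCandlish et al. (2018).

These normalizations only fix units. If the Hessian is $L_H$-Lipschitz and $P\preceq\eta I$, errors are measured in multiples of $L_H\eta^3(\operatorname{tr}\Omega)^{3/2}$.

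The expected gain of the step $-Pg$ is its quadratic prediction minus $\mathbb E\rho(-Pg)$. Since $\mathcal R$ is invariant under $s\mapsto-s$, we drop the sign and define the *residual*
$$r(P)=\mathbb E\rho(Pg).$$

An *instance* consists of a layout, a gradient law (3), and a distribution $\pi$ on finitely many target geometries. The number of targets is unrestricted.

A *procedure* knows the instance but not $\rho$. It observes the exact values of $n$ linear functionals of $\rho$, chosen adaptively and at random by measurable rules, and outputs a predictor $\hat r$. An exact anchor residual $r(P)$ is one such measurement, and so is a single-step value $\rho(Pg)$. The error of the procedure is
$$\sup_{\rho\in\mathcal R}\Big(\mathbb E\int(\hat r-r)^2\,d\pi\Big)^{1/2}.$$
The *anchor complexity* $n^\star=n^\star(\varepsilon;d,k,\kappa,\beta)$ is the least $n$ such that every instance has a procedure with error at most $\varepsilon$.

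**Theorem 1 (Three regimes).** *There are absolute constants $c,C>0$ such that the following holds for $0<\varepsilon\le\frac12$. Put*
$$\ell=\log\min\{\kappa,1/\varepsilon\},\qquad n_0=\exp(Ck\ell/\varepsilon^2).$$

*(a) If $\varepsilon\ge2\beta^2$, then $n^\star\le n_0$. For every $\beta$, if $\varepsilon\le c$ and $d\ge k/\varepsilon^2$, then $n^\star\ge\exp(ck/\varepsilon^2)$.*

*(b) If $\varepsilon\ge\beta^3$, then $n^\star\le d\,n_0$. If $\varepsilon\le c\beta^2$ and $d\ge C\beta^{-2}$, then $n^\star\ge d/4$.*

*(c) In all cases $n^\star\le(C/\varepsilon)^{k^2d}$. If $\varepsilon\le c\beta^3$ and $d\ge C\beta^{-4}$, then $n^\star\ge\exp(c\beta^4d)$.*

*The upper bounds in (a) and (b) use independent anchors drawn from $\pi$, with one single-step value each. The upper bound in (c) uses nearest-anchor copying.*

A $k\times k$ block has $k^2$ coordinates, and its preconditioner has about $k^2$ parameters. The exponent in (a) is nevertheless linear in $k$.

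### 2.2 WHAT THE TRANSPORT INEQUALITY CAN CERTIFY

Anonymous (2027) defines $d_3(x,y)=3\inf_\gamma\int\|\gamma\|^2\|\gamma'\|$, over paths from $x$ to $y$, and proves
$$|\rho(x)-\rho(y)|\le\tfrac16d_3(x,y),\qquad |r(P)-r(P')|\le\tfrac16W_{1,d_3}\big(\operatorname{Law}(Pg),\operatorname{Law}(P'g)\big). \tag{4}$$

Let $\mathcal R_0\supset\mathcal R$ be the class of all $C^2$ functions satisfying (1). This amounts to imposing the Hessian-Lipschitz inequality only between $w$ and other points. Integrating the gradient bound along a path, and then over a coupling, shows that (4) holds throughout $\mathcal R_0$.

**Theorem 2 (Transport alone needs exponentially many anchors).** *Let $d\ge C$ and $g\sim N(0,I/d)$. There is a distribution on diagonal geometries $\frac12I\preceq P\preceq I$ for which every procedure with error at most $c$ over $\mathcal R_0$ uses at least $e^{cd}$ measurements.*

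Over $\mathcal R$, the same instance needs only $O(1)$ measurements at that accuracy, by Theorem 1(a). So although (4) is exact for each pair of endpoints, relying on it alone costs an exponential factor in anchors.

## 3 DIMENSION-FREE TRANSFER

### 3.1 DOMINATED SURROGATE LAWS

We use Lindeberg's replacement argument (Lindeberg, 1922). Let $V_1,\dots,V_m$ be independent copies of a centered vector $V$, and let $X$ be centered Gaussian with the same covariance. For $\rho\in\mathcal R$ and every $x$,
$$\Big|\mathbb E\rho(x+X)-\mathbb E\rho\Big(x+m^{-1/2}\sum_iV_i\Big)\Big|\le\frac{\mathbb E\|X\|^3+\mathbb E\|V\|^3}{6\sqrt m}. \tag{5}$$
To see this, write $X$ as a normalized sum of $m$ copies and exchange one summand at a time. The Taylor terms of order at most two cancel in expectation. Each exchange therefore costs at most $(\mathbb E\|X\|^3+\mathbb E\|V\|^3)/(6m^{3/2})$.

**Proposition 1 (One reference law for all geometries).** *Fix a layout, a gradient law (3), and an integer $m\ge2$. Put $\lambda=\max\{\kappa^{-3},1/m\}$ and $D=2(2e/\lambda)^k$. There is a probability measure $\Lambda$ with $\int\|y\|^6d\Lambda\le C$ such that every geometry $P$ has a probability density $w_P$ with respect to $\Lambda$ satisfying*
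$$w_P\le D^m,\qquad\int\|y\|^2w_P\,d\Lambda\le1,$$
*and, for all $\rho\in\mathcal R$,*
$$\Big|r(P)-\int\mathbb E\rho(Pz+y)\,w_P(y)\,d\Lambda(y)\Big|\le\frac C{\sqrt m}. \tag{6}$$

*Proof.* **Step 1: regularize the factors.** Let $\omega_j$ be the trace of block $j$ of $\Omega$, so that $\sum_j\omega_j\le1$. The covariance of $P\xi$ can be written as
$$\Sigma=P\Omega P=\bigoplus_j\tau_jA_j\otimes B_j,$$
with factors of trace one and condition number at most $\kappa^3$. Since $P\preceq I$, we have $\tau_j\le\omega_j$.

Replace each factor $A$, of size $a$, by
$$A'=(1-1/m)A+I/(ma).$$
Then $\operatorname{tr}A'=1$ and $A'\succeq\lambda I/a$. Call the resulting covariance $\Sigma'$.

Both $\Sigma$ and $\Sigma'$ exceed $(1-1/m)^2\Sigma$ by a positive semidefinite matrix of trace at most $2/m$. Sharing the common Gaussian component gives a coupling of $X\sim N(0,\Sigma)$ and $X'\sim N(0,\Sigma')$, independent of $z$, with $\|X-X'\|_{L^3}\le C/\sqrt m$. By (2) and Hölder's inequality,
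$$|r(P)-\mathbb E\rho(Pz+X')|\le C/\sqrt m. \tag{7}$$

**Step 2: represent one factor.** The matrix $(A'-\lambda I/a)/(1-\lambda)$ is positive semidefinite with trace one. Draw $x_0$ from an orthonormal eigenbasis, with probabilities equal to the eigenvalues, and give it a uniform random sign. With an independent $G\sim N(0,I_a)$, set
$$u_{A'}=\sqrt{1-\lambda}\,x_0+\sqrt{\lambda/a}\,G.$$
This vector is symmetric, has covariance $A'$, and satisfies
$$\mathbb E\|u_{A'}\|^4=1+(4\lambda-2\lambda^2)/a\le3.$$

For $\|x\|\le1$, the density of $N(x,\lambda I/a)$ relative to $N(0,2I/a)$ at a point $u$ is
$$(2/\lambda)^{a/2}\exp\Big(\frac{a\|u\|^2}4-\frac{a\|u-x\|^2}{2\lambda}\Big)\le(2e/\lambda)^{a/2},$$
because $\|u\|^2\le2\|u-x\|^2+2$. The law of $u_{A'}$ is a mixture of such Gaussians and obeys the same bound.

**Step 3: sample blocks.** With probability $\tau_j$, let $V$ equal $u_{A_j'}\otimes u_{B_j'}$ in block $j$, with independent factors, and zero elsewhere. With the remaining probability let $V=0$. Then $V$ is centered with covariance $\Sigma'$, and
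$$\mathbb E\|V\|^3\le(\mathbb E\|V\|^2\,\mathbb E\|V\|^4)^{1/2}\le3.$$

Define $V^\circ$ in the same way, but with block probabilities $\omega_j/2$ and with factors $N(0,2I/a_j)$ and $N(0,2I/b_j)$. Its law does not depend on $P$, and $\mathbb P(V^\circ=0)\ge\frac12$. Step 2 gives
$$\operatorname{Law}(V)\le D\operatorname{Law}(V^\circ).$$

Let $\Lambda$ be the law of $m^{-1/2}\sum_{i\le m}V_i^\circ$ for independent copies $V_i^\circ$. Domination passes to products and to images. Hence $m^{-1/2}\sum_iV_i$ has a density $w_P\le D^m$ with respect to $\Lambda$, and its second moment is $\operatorname{tr}\Sigma'\le1$. Now (5) and (7) give (6).

Finally, $V^\circ$ is symmetric and $\|V^\circ\|_{L^6}\le C$. The Kahane–Khintchine and Minkowski inequalities give
$$\Big\|\sum_iV_i^\circ\Big\|_{L^6}\le C\Big\|\Big(\sum_i\|V_i^\circ\|^2\Big)^{1/2}\Big\|_{L^6}\le C\sqrt m,$$
which is the moment bound on $\Lambda$. ∎

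The surrogate laws only define features. The procedure never takes a sparse step.

### 3.2 REGRESSION ON RANDOM ANCHORS

The next lemma is the standard potential argument for the Widrow–Hoff rule (Cesa-Bianchi et al., 1996).

**Lemma 1 (Approximate linear models).** *Let $\phi$ map geometries into a Hilbert space, with $\|\phi(P)\|^2\le U$. Suppose each $\rho\in\mathcal R$ has a vector $J_\rho$ with $\|J_\rho\|^2\le U'$ such that, for all $P$,*
$$|r(P)-\langle J_\rho,\phi(P)\rangle|\le\varepsilon/2,\qquad\operatorname{Var}\rho(Pg)\le\sigma^2,$$
*where $\sigma\ge1\ge\varepsilon$. Then $n=\lceil64UU'\sigma^2/\varepsilon^4\rceil$ single-step values at independent anchors from $\pi$ give error at most $\varepsilon$.*

*Proof.* Put $\eta=\varepsilon^2/(8U\sigma^2)$ and $J_1=0$. With fresh $P_t\sim\pi$ and a fresh gradient $g_t$, update
$$J_{t+1}=J_t-\eta\big(\langle J_t,\phi(P_t)\rangle-\rho(P_tg_t)\big)\phi(P_t).$$
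Let $\Delta_t=\langle J_t,\phi(P_t)\rangle-r(P_t)$, and define $\Delta_t^\circ$ in the same way with $J_\rho$ in place of $J_t$. Expanding the square gives
$$\mathbb E\|J_{t+1}-J_\rho\|^2\le\mathbb E\|J_t-J_\rho\|^2-2\eta\,\mathbb E\Delta_t(\Delta_t-\Delta_t^\circ)+\eta^2U(\mathbb E\Delta_t^2+\sigma^2).$$
We have $2\Delta_t(\Delta_t-\Delta_t^\circ)\ge\Delta_t^2-\varepsilon^2/4$ and $\eta U\le\frac12$. Summing over $t$,
$$\frac1n\sum_{t\le n}\mathbb E\Delta_t^2\le\frac{2U'}{n\eta}+\frac{\varepsilon^2}2+2\eta U\sigma^2\le\varepsilon^2.$$
By convexity, $\hat r(P)=\langle n^{-1}\sum_tJ_t,\phi(P)\rangle$ has error at most $\varepsilon$. ∎

*Proof of the upper bounds in Theorem 1.* Choose $m=\lceil C/\varepsilon^2\rceil$ so that the right side of (6) is at most $\varepsilon/12$. Then $\log D^m\le Ck\ell/\varepsilon^2$. Define two elements of $L^2(\Lambda;\mathbb R\oplus\mathbb R^d\oplus\mathbb R^{d\times d})$:
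$$\phi(P)=w_P\cdot\big(1,\ \mathbb EPz,\ \mathbb E(Pz)(Pz)^\top\big),\qquad J_\rho=\big(\rho,\ \nabla\rho,\ \tfrac12\nabla^2\rho\big).$$
Expanding $\rho(y+Pz)$ to second order at $y$ in (6) gives
$$|r(P)-\langle J_\rho,\phi(P)\rangle|\le\varepsilon/12+\beta^3/6. \tag{8}$$
Also $\|\phi(P)\|^2\le3\int w_P^2\,d\Lambda\le3D^m$. By (1), $\operatorname{Var}\rho(Pg)\le\mathbb E\|g\|^6/36\le C$.

For (b), the right side of (8) is at most $\varepsilon/4$. The bounds (1), the inequality $\|\nabla^2\rho(y)\|^2\le d\|y\|^2$, and the sixth moment of $\Lambda$ give $\|J_\rho\|^2\le Cd$. Lemma 1 gives $n^\star\le CdD^m/\varepsilon^4\le d\,n_0$.

For (a), delete the third component of both $\phi$ and $J_\rho$. The inner product changes by at most
$$\tfrac12\,\mathbb E\|Pz\|^2\int\|y\|\,w_P\,d\Lambda\le\beta^2/2.$$
The approximation error is now at most $\varepsilon/12+\frac23\beta^2\le5\varepsilon/12$, and $\|J_\rho\|^2\le C$. Lemma 1 gives $n^\star\le n_0$.

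For (c), inequality (2) gives $|r(P)-r(P')|\le C\|P-P'\|_{\rm op}$. The geometries lie in the unit ball of a normed space of dimension at most $\sum_j(a_jb_j)^2\le k^2d$. By volume comparison, a maximal $(\varepsilon/C)$-separated set of geometries has at most $(1+2C/\varepsilon)^{k^2d}$ members. Measure $r$ on this set and copy from the nearest member. ∎

## 4 LOWER BOUNDS

### 4.1 THREE STANDARD TOOLS

The first tool is a form of the Gaussian-measure method for randomized lower bounds (Heinrich, 1992; Kunsch, 2017). Write $s_{\min}$ for the smallest singular value.

**Lemma 2 (Hidden cubes).** *Suppose a class of remainders contains $\sum_{v\le N}\alpha_v\rho_v$ for all $\alpha\in[-1,1]^N$. Let $\pi$ be uniform on $P_1,\dots,P_N$, and let $M_{uv}=\mathbb E\rho_v(P_ug)$. If $s_{\min}(M)\ge\gamma>0$, then every procedure with at most $N/2$ measurements has error greater than $\gamma/250$ over that class.*

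*Proof.* Fix the internal randomness, and extend the procedure arbitrarily to all answer sequences. Its measurements are linear forms in $\alpha$. Put $\hat\alpha=M^{-1}(\hat r(P_u))_{u\le N}$.

First let $\alpha\sim N(0,I_N)$. By induction over the measurements, $\alpha$ is, given the answers, a known vector plus a standard Gaussian on a subspace of dimension at least $N/2$. Hence
$$\mathbb E\exp(-t\|\alpha-\hat\alpha\|^2)\le(1+2t)^{-N/4}\qquad(t>0).$$
Markov's inequality with $t=\delta^{-2}$ gives $\mathbb P(\|\alpha-\hat\alpha\|^2\le\delta^2N)\le(e\sqrt\delta)^N$.

The uniform density on the cube is at most $(\pi e/2)^{N/2}<2.1^N$ times the Gaussian density, where $\pi$ here is the usual constant. For uniform $\alpha$ and $\delta=1/144$, the same event therefore has probability at most $(6\sqrt\delta)^N\le\frac12$. Off this event,
$$\int(\hat r-r)^2d\pi=\frac{\|M(\hat\alpha-\alpha)\|^2}N\ge\gamma^2\delta^2.$$
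Averaging over $\alpha$ and the internal randomness shows that the error is at least $\gamma/(144\sqrt2)$. ∎

We will use the elementary bound
$$s_{\min}(M)\ge\min_uM_{uu}-N\max_{u\ne v}|M_{uv}|. \tag{9}$$

The second tool is a random code together with the argument of the Johnson bound (Johnson, 1962). In $\mathbb R^q$, put $e_0=q^{-1/2}(1,\dots,1)$.

**Lemma 3 (Few active codewords).** *If $2\le N\le\exp(\delta^2q/8)$, there are $e_1,\dots,e_N\in\{\pm q^{-1/2}\}^q$ with $|\langle e_u,e_v\rangle|\le\delta$ for $0\le u<v\le N$. Suppose also that $\theta,R>0$, $\delta\le\theta^2/(2R^2)$ and $\|y\|\le R$. Then $\mathcal I=\{v\ge1:\langle e_v,y\rangle\ge\theta\}$ satisfies*
$$|\mathcal I|\le2R^2/\theta^2,\qquad\sum_{v\in\mathcal I}\langle e_v,\zeta\rangle^2\le2\|\zeta\|^2\quad\text{for all }\zeta.$$

*Proof.* For independent uniform signs, Hoeffding's inequality bounds the failure probability by $N(N+1)\exp(-\delta^2q/2)<1$. Next,
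$$|\mathcal I|^2\theta^2\le R^2\Big\|\sum_{v\in\mathcal I}e_v\Big\|^2\le R^2|\mathcal I|+\tfrac12\theta^2|\mathcal I|^2,$$
which bounds $|\mathcal I|$. The Gram matrix of $(e_v)_{v\in\mathcal I}$ then has operator norm at most $1+\delta|\mathcal I|\le2$. ∎

The third tool is the classical existence of large Euclidean sections of the operator-norm ball (Figiel et al., 1977).

**Lemma 4 (A Euclidean family of symmetric matrices).** *There is an absolute $K\ge1$ such that, for every $k$, some linear map $A$ from $\mathbb R^k$ to the symmetric $k\times k$ matrices satisfies*
$$\operatorname{tr}\big(A(y)A(y')\big)=k\langle y,y'\rangle,\qquad\|A(y)\|_{\rm op}\le K\|y\|.$$

*Proof.* It suffices to find a $k$-dimensional space of symmetric matrices on which $\|\cdot\|_{\rm op}\le K\|\cdot\|/\sqrt k$. For bounded $k$, take the diagonal matrices.

For large $k$, let $G(y)=\sum_{i\le k}y_iG_i$, where the $G_i$ are independent standard Gaussian vectors in the Euclidean space of symmetric matrices. For unit $x$ and $y$, the variable $x^\top G(y)x$ is $N(0,1)$. A union bound over two $\frac14$-nets, each of size at most $9^k$, gives $\|G(y)\|_{\rm op}\le C\sqrt k\|y\|$ for all $y$, with probability at least $\frac34$.

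A standard Gaussian $p\times k$ matrix with $p\ge k$ has $s_{\min}\ge\sqrt p-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). Taking $p=k(k+1)/2$ and $t=2$ gives $\|G(y)\|\ge k\|y\|/2$ for all $y$. Both events hold together with positive probability, and the range of $G$ is then the required space. ∎

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. By polarization, derivatives of order at most three can be bounded along a single repeated direction. Coordinates not used by a construction form $1\times1$ blocks with $g=0$ and $P=1$, and the remainders do not depend on them.

### 4.2 RESIDUALS HIDDEN IN THE COVARIANCE

*Proof of the lower bound in Theorem 1(a), and of Theorem 2.* Take $m$ blocks of shape $k\times b$, with any $1\le b\le k$. The theorems need only $b=1$. Put $q=mk$, $z=0$ and $\Omega=I/(mkb)$. Define the absolute constants
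$$\theta=\frac1{8K},\qquad R_0=\frac{12K}\theta,\qquad R=(2R_0+1)K,\qquad\delta=\frac{\theta^2}{2R^2}\le\frac18.$$

**The targets.** Take $e_1,\dots,e_N$ from Lemma 3, with $N$ to be fixed below. Split $e_v$ into $m$ pieces $e_{v,j}\in\mathbb R^k$, each of norm $m^{-1/2}$. Put
$$A_{v,j}=A(\sqrt m\,e_{v,j}),\qquad P_v=\bigoplus_{j\le m}\big(\tfrac12I+2\theta A_{v,j}\big)^{1/2}\otimes I.$$
Since $\|A_{v,j}\|_{\rm op}\le K$, the spectrum of $P_v$ lies in $[\frac12,\frac{\sqrt3}2]$. So $P_v$ is a geometry for every $\kappa\ge2$.

**The remainders.** For $y\in\mathbb R^{k\times b}$, a symmetric matrix $B$, and $x=(x_1,\dots,x_m)$, define
$$\psi_B(y)=\chi\Big(\frac{\|y\|^2}{R_0}\Big)\operatorname{tr}(y^\top By)-\frac{\operatorname{tr}B}{2k},\qquad T_v(x)=\frac1m\sum_j\psi_{A_{v,j}}(\sqrt m\,x_j).$$
Then set
$$f_v(x)=\big(1-\chi(32\|x\|^2)\big)\,\big(1-\chi(2T_v(x)/\theta-1)\big).$$
The function $f_v$ takes values in $[0,1]$. It vanishes if $T_v(x)\le\theta$ or $\|x\|^2\le\frac1{32}$. It equals $1$ if $T_v(x)\ge\frac32\theta$ and $\|x\|\ge\frac14$.

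The map $B\mapsto\psi_B(y)$ is linear, and $|\psi_B(y)|\le(2R_0+1)\|B\|_{\rm op}$. The formula for $T_v(x)$ is therefore linear in $e_v$. At an arbitrary vector $\zeta=(\zeta_j)\in\mathbb R^q$ in place of $e_v$, its absolute value is at most $m^{-1/2}R\sum_j\|\zeta_j\|\le R\|\zeta\|$. Hence
$$T_v(x)=\langle e_v,\Psi(x)\rangle\quad\text{with}\quad\|\Psi(x)\|\le R.$$
By Lemma 3, all but at most $2R^2/\theta^2$ of the functions $f_v$ vanish in a neighborhood of any given point.

When $\|B\|_{\rm op}\le K$, the first three derivatives of $\psi_B$ are bounded by $C$. For a unit direction $\zeta$ and $i=1,2,3$, this gives
$$|D^iT_v(x)[\zeta,\dots,\zeta]|\le Cm^{i/2-1}\sum_j\|\zeta_j\|^i.$$
The right side is at most $C$ for $i=1,2$ and at most $C\sqrt m$ for $i=3$.

By the chain rule and bounded overlap, each $f=\sum_v\alpha_vf_v$ with $\alpha\in[-1,1]^N$ satisfies $\|D^2f\|_{\rm op}\le C$ and $\|D^3f\|_{\rm op}\le C\sqrt m$. It also vanishes for $\|x\|^2\le\frac1{32}$. Therefore
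$$c\,m^{-1/2}f\in\mathcal R,\qquad c\,f\in\mathcal R_0. \tag{10}$$

**Each target activates its own remainder.** Let $y=\sqrt m\,(P_u\xi)_j$. This is a centered Gaussian with $\mathbb E\|y\|^4\le3$ and
$$\mathbb E\operatorname{tr}(y^\top By)=\frac{\operatorname{tr}B}{2k}+\frac{2\theta}k\operatorname{tr}(BA_{u,j}).$$
For $\|B\|_{\rm op}\le K$, inserting the cutoff changes this expectation by at most $K\,\mathbb E\|y\|^4/R_0\le\theta/4$. Averaging over $j$ and using Lemma 4,
$$|\mathbb ET_v(P_u\xi)-2\theta\langle e_u,e_v\rangle|\le\theta/4.$$
Thus the mean is at least $\frac74\theta$ if $u=v$, and at most $\frac12\theta$ otherwise.

The map $\xi\mapsto T_v(P_u\xi)$ is $C$-Lipschitz, and $\Omega\preceq I/q$. By Gaussian concentration, it deviates from its mean by more than $\theta/4$ with probability at most $2e^{-c_1q}$, where $c_1$ is absolute. By Chebyshev's inequality, $\|P_u\xi\|\ge\|\xi\|/2\ge\frac14$ with probability at least $1-C/q$. For $q\ge C$ we obtain
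$$\mathbb Ef_u(P_u\xi)\ge\tfrac34,\qquad0\le\mathbb Ef_v(P_u\xi)\le2e^{-c_1q}\quad(u\ne v).$$
Choose $N=\lfloor e^{c_2q}\rfloor$ with $c_2=\min\{c_1/2,\delta^2/8\}$. By (9), the matrix $(\mathbb Ef_v(P_u\xi))_{u,v}$ has $s_{\min}\ge\frac12$ for $q\ge C$.

**Conclusion.** By (10) and Lemma 2, every procedure with at most $N/2$ measurements has error greater than $c_3m^{-1/2}$ over $\mathcal R$, and greater than $c_3$ over $\mathcal R_0$. Here $c_3\le1$ is absolute.

For Theorem 1(a), take $b=1$ and $m=\lfloor c_3^2/\varepsilon^2\rfloor$. Then $mk\le d$. If $\varepsilon\le c$, then also $q\ge C$ and $N/2\ge\exp(ck/\varepsilon^2)$. For Theorem 2, take $k=b=1$ and $m=d$. ∎

The factor $m^{-1/2}$ lost in (10) matches the replacement error in (5). This is why the upper and lower bounds meet at $m\asymp\varepsilon^{-2}$ blocks.

### 4.3 RESIDUALS HIDDEN IN THE MEAN

Both remaining constructions use diagonal geometries on $\mathbb R^q$, with
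$$\Omega=I/q,\qquad z=\beta e_0,\qquad P_v=\tfrac14\big(3I+\operatorname{diag}(\sqrt q\,e_v)\big),$$
where $e_v\in\{\pm q^{-1/2}\}^q$. Then $\frac12I\preceq P_v\preceq I$ and
$$P_vz=\tfrac\beta4(3e_0+e_v). \tag{11}$$

*Proof of the lower bound in Theorem 1(b).* Let $q=2^p$ be the largest power of two not exceeding $d$. Let $e_1,\dots,e_{q-1}$ be the normalized nonconstant Walsh characters on $\mathbb F_2^p$, and put
$$f_v(x)=\|x\|\langle e_v,x\rangle^2.$$
For $\alpha\in[-1,1]^{q-1}$ we have $\sum_v\alpha_vf_v(x)=\|x\|\,x^\top Bx$ with $\|B\|_{\rm op}\le1$. This function is $C^2$, vanishes to second order at $0$, and has third derivative bounded by $C$ away from $0$. Hence $c\sum_v\alpha_vf_v\in\mathcal R$.

Let $M_{uv}=\mathbb Ef_v(P_ug)$. For $u\ne v$, equation (11) shows that $\langle e_v,P_ug\rangle$ is a centered Gaussian of variance at most $1/q$. Since $\mathbb E\|g\|^2\le2$, the Cauchy–Schwarz inequality gives $0\le M_{uv}\le\sqrt6/q$.

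For $u=v$, the event $\langle e_u,P_ug\rangle\ge\beta/4$ has probability $\frac12$. We also have $\mathbb E\|g\|^2\ge1$ and $\operatorname{Var}\|g\|^2\le6/q$. So for large $q$, the event $\|P_ug\|\ge\frac14$ has probability at least $\frac34$. It follows that $M_{uu}\ge\beta^2/256$.

Invertible linear maps of $\mathbb F_2^p$ permute the coordinates and preserve the law of $g$. They act transitively on ordered pairs of distinct nonconstant characters. Thus $M$ has a constant diagonal and a constant, nonnegative off-diagonal entry. Consequently
$$s_{\min}(M)\ge\frac{\beta^2}{256}-\frac{\sqrt6}q\ge\frac{\beta^2}{512}\qquad\text{for }d\ge C\beta^{-2}.$$
For $\varepsilon\le c\beta^2$, Lemma 2 gives $n^\star>(q-1)/2$. Therefore $n^\star\ge q/2>d/4$. ∎

*Proof of the lower bound in Theorem 1(c).* Apply Lemma 3 with
$$q=d,\qquad\theta=\beta/8,\qquad R=5,\qquad\delta=\theta^2/50,\qquad N=\lfloor\exp(\delta^2d/8)\rfloor.$$
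Put
$$f_v(x)=\chi(\|x\|^2/9)\,\big(\langle e_v,x\rangle-\theta\big)_+^3.$$

Let $\|x\|\le5$, with $x$ on none of the hyperplanes $\langle e_v,x\rangle=\theta$, and let $\mathcal I$ be its active set. For $0\le i\le3$ and a unit direction $\zeta$, the $i$th directional derivative of $\sum_v\alpha_v(\langle e_v,x\rangle-\theta)_+^3$ has absolute value at most
$$6\sum_{v\in\mathcal I}|\langle e_v,x\rangle|^{3-i}|\langle e_v,\zeta\rangle|^i\le6\cdot2^{3/2}\|x\|^{3-i}.$$
This uses Hölder's inequality, $\|\cdot\|_{\ell_3}\le\|\cdot\|_{\ell_2}$, and Lemma 3. So $\sum_v\alpha_vf_v$ is $C^2$, vanishes near $0$, and has third derivative bounded by $C$ off finitely many hyperplanes. Hence $c\sum_v\alpha_vf_v\in\mathcal R$.

By (11), the mean of $\langle e_v,P_ug\rangle$ is at least $3\beta/16$ if $u=v$, and at most $\beta/16$ otherwise. By Markov's inequality and symmetry, the event $\{\|\xi\|\le2,\ \langle e_u,P_u\xi\rangle\ge0\}$ has probability at least $\frac38$. The cutoff equals $1$ on this event. Using also $0\le f_v\le125$ and the Gaussian tail bound, we find that $M_{uv}=\mathbb Ef_v(P_ug)$ satisfies
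$$M_{uu}\ge\tfrac38(\beta/16)^3,\qquad0\le M_{uv}\le125\,e^{-\beta^2d/512}\quad(u\ne v).$$
Since $N\le e^{\beta^2d/1024}$, inequality (9) gives $s_{\min}(M)\ge c\beta^3$ when $d\ge C\beta^{-4}$. For $\varepsilon\le c\beta^3$, Lemma 2 now gives $n^\star>N/2\ge\exp(c\beta^4d)$. ∎

## 5 FROM RESIDUAL BOUNDS TO RANKINGS AND OTHER NOISE LAWS

**Rankings.** Suppose a predictor with error $\varepsilon$ corrects the quadratic gains of two independent targets $P,P'\sim\pi$. If their realized gains differ by at least $t$, a wrong ordering requires $|(\hat r-r)(P)-(\hat r-r)(P')|\ge t$. The second moment of this difference is at most $2\varepsilon^2$. A reversal with margin at least $t$ therefore has probability at most $2\varepsilon^2/t^2$.

**Nonzero gradients.** Section 4.2 uses $z=0$. By (2), adding a deterministic $z$ with $\|z\|\le1$ changes each residual by at most $C\|z\|$, and it does not change the available measurements. After adjusting constants, the lower bound in Theorem 1(a) persists for $\|z\|\le c\varepsilon$, and Theorem 2 persists for $\|z\|\le c$.

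**Minibatch noise.** Suppose $\xi=B^{-1/2}\sum_{i\le B}\xi_i$, where the $\xi_i$ are independent, identically distributed and centered, with covariance $\Omega$ as in (3) and $\|\xi_i\|_{L^6}\le\Gamma$, $\Gamma\ge1$. By (5), residuals differ from their Gaussian values by at most $C\Gamma^3/\sqrt B$. This is at most $\varepsilon/12$ when $B\ge C\Gamma^6/\varepsilon^2$, and Section 3.2 leaves that much room. Single-step values have variance at most $C\Gamma^6$, by symmetrization and the moment estimate in Proposition 1. For such batches, the upper bounds in (a) and (b) hold with an extra factor $C\Gamma^6$.

**Some structure in the noise is necessary.** Take the targets and remainders of the last proof with $\beta=1$, but let $g=We_0$ with $W\sim N(0,1)$. This is centered Gaussian noise of trace one, with a dense covariance. On the support of the cutoff we have $|W|\le10$, so $|\langle e_v,P_ug\rangle|\le10\delta<\theta$ for $u\ne v$. Hence $M$ is diagonal, with entries at least $16^{-3}\,\mathbb P(1\le W\le3)$. By Lemma 2, diagonal geometries then need $e^{\Omega(d)}$ measurements at constant accuracy.

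## 6 RELATED WORK AND LIMITATIONS

The closest work is Anonymous (2027), which supplies the residual, the inequalities (4), and the anchor protocol with its squared-loss criterion. It does not study how many anchors are needed. Combining (4) with a covering gives an exponential bound like that of Theorem 1(c). Theorem 1(a) removes the dimension from this bound, and Theorem 2 shows that (4) could not have done so.

Exponential lower bounds are known for integration and approximation over full classes of smooth functions (Novak & Woźniakowski, 2009; Hinrichs et al., 2014; Kunsch, 2017). Lower bounds and minimax rates are also known for learning Lipschitz operators (Adcock et al., 2024; Liu, 2026). Those results concern entire smoothness classes. Our unknown function is constrained to be an average $P\mapsto\mathbb E\rho(Pg)$, and the three regimes come from that constraint. The contrast between $\mathcal R_0$ and $\mathcal R$ is related in spirit to the gap between first- and second-order uniform smoothness on Hilbert space (Nemirovski & Semenov, 1973).

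Inequality (5) is the basic estimate for the third-order metric of Zolotarev (1976). Bołbotowski & Bouchitté (2025) compare the second-order metric with Wasserstein distance for a pair of laws. Sampling a few blocks follows Maurey's empirical method (Pisier, 1981). Learning a class by approximating it inside a large Hilbert ball is also an established idea (Shalev-Shwartz et al., 2011). We claim no novelty for these tools or for Lemmas 1–4. The contributions are the common dominating law of Proposition 1, the construction in Section 4.2 that matches it, and the resulting complexity bounds.

The model is idealized. The Hessian is globally Lipschitz, and the quadratic model and gradient law are known. Block-Kronecker noise resembles the approximation behind K-FAC (Martens & Grosse, 2015), but it need not describe a given network. Our guarantees are mean-square averages over targets. They do not supply the per-target intervals required by the robust correction rule of Anonymous (2027). They also do not explain that paper's experiment, whose targets form a one-parameter family.

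## 7 DISCUSSION AND CONCLUSION

Under structured Gaussian noise, the cost of residual correction depends on which Taylor term in the component $z$ must be resolved. The constant and linear terms can be learned at a dimension-free cost. The quadratic term, of size $\beta^2$, costs order $d$ measurements. The cubic term, of size $\beta^3$, costs exponentially many. In that last regime, no rule improves on the exponential order of nearest-anchor copying.

The dimension-free count can still be very large. It is exponential in the factor size $k$, so a Lipschitz Hessian alone cannot guarantee cheap, accurate calibration of a general block-Shampoo family with large blocks.

Two gaps remain. We do not know whether the factor $\log(1/\varepsilon)$ in Theorem 1(a) is needed for ill-conditioned Kronecker factors. In parts (b) and (c), the bounds match in their order of growth with $d$, but not in their dependence on $k$, $\beta$ and $\varepsilon$.

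## AI USE STATEMENT

An AI system developed and wrote this paper. The proofs have not been formally verified.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. All proofs appear in the main text and use only standard inequalities and the stated singular-value bound.

## REFERENCES

Ben Adcock, Michael Griebel, and Gregor Maier. The sample complexity of learning Lipschitz operators with respect to Gaussian measures. *arXiv:2410.23440*, 2024.

Anonymous. Valuing optimization geometry: Intrinsic value and finite-step transfer guarantees. Under review at ICLR, 2027.

Karol Bołbotowski and Guy Bouchitté. Sharp inequalities between Zolotarev and Wasserstein distances in $\mathcal P_2(\mathbb R^d)$. *arXiv:2511.00232*, 2025.

Nicolò Cesa-Bianchi, Philip M. Long, and Manfred K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks*, 7(3), 1996.

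Kenneth R. Davidson and Stanisław J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

Tadeusz Figiel, Joram Lindenstrauss, and Vitali D. Milman. The dimension of almost spherical sections of convex bodies. *Acta Mathematica*, 139, 1977.

Vineet Gupta, Tomer Koren, and Yoram Singer. Shampoo: Preconditioned stochastic tensor optimization. In *ICML*, 2018.

Stefan Heinrich. Lower bounds for the complexity of Monte Carlo function approximation. *Journal of Complexity*, 8, 1992.

Aicke Hinrichs, Erich Novak, Mario Ullrich, and Henryk Woźniakowski. The curse of dimensionality for numerical integration of smooth functions II. *Journal of Complexity*, 30, 2014. arXiv:1304.3372.

Selmer M. Johnson. A new upper bound for error-correcting codes. *IRE Transactions on Information Theory*, 8(3), 1962.

Diederik P. Kingma and Jimmy Ba. Adam: A method for stochastic optimization. In *ICLR*, 2015.

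Robert J. Kunsch. High-dimensional function approximation: Breaking the curse with Monte Carlo methods. *arXiv:1704.08213*, 2017.

Jarl W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift*, 15, 1922.

Yi Liu. Sharp minimax rates for learning Lipschitz operators under product measures. *arXiv:2612.00555*, 2026.

James Martens and Roger Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. In *ICML*, 2015.

Sam McCandlish, Jared Kaplan, Dario Amodei, and the OpenAI Dota Team. An empirical model of large-batch training. *arXiv:1812.06162*, 2018.

Arkadi S. Nemirovski and S. M. Semenov. On polynomial approximation of functions on Hilbert space. *Mathematics of the USSR-Sbornik*, 21, 1973.

Erich Novak and Henryk Woźniakowski. Approximation of infinitely differentiable multivariate functions is intractable. *Journal of Complexity*, 25, 2009.

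Gilles Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

Shai Shalev-Shwartz, Ohad Shamir, and Karthik Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, 40(6), 2011.

Vladimir M. Zolotarev. Approximation of distributions of sums of independent random variables with values in infinite-dimensional spaces. *Theory of Probability and Its Applications*, 21, 1976.
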